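# Additive representations for general tilts of exponentially tilted α-stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Nipoti and Teh showed that tilting the exponentially tilted α-stable distribution with parameter $\beta$ by a Laguerre-type polynomial in $\beta x$ amounts to adding an independent random variable. We determine all the functions that can replace their polynomials. For $\alpha\in(0,1)$ and a nonnegative $h$ for which the tilted distributions exist, the tilt $h(\beta x)$ has this property for every $\beta>0$ if and only if $s\mapsto h(s^{\alpha-1})$ is, up to a null set, completely monotone. For any other $h$ the property fails for all large $\beta$. The same class is obtained for every proper tempered α-stable subordinator. We also show that a generalized gamma convolution is a convolution factor of its tilt by any integrable $h$ such that $h(1/s)$ is completely monotone, and we characterize the strictly increasing subordinators whose marginals all have this property.

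**AMS 2000 subject classifications:** 60E07, 62E10, 65C60.

**Keywords and phrases:** Bernstein function, complete monotonicity, convolution factor, exponentially tilted α-stable distribution, generalized gamma convolution, weighted distribution.

## 1. Introduction

For $\alpha\in(0,1)$, let $f_\alpha$ be the density on $(0,\infty)$ with Laplace transform $\exp\{-\lambda^\alpha\}$. For $\beta>0$, the exponentially tilted α-stable random variable $S_{\alpha,\beta}$ has density $f_{\alpha,\beta}(x)=\exp\{\beta^\alpha-\beta x\}f_\alpha(x)$. The exact generators of Devroye [5] and Hofert [7] make it a convenient starting point for sampling from further tilts. Given a Borel function $h\ge0$, we write $S_{\alpha,\beta,h}$ for a random variable with density

$$f_{\alpha,\beta,h}(x)=\frac{h(\beta x)f_{\alpha,\beta}(x)}{\int_0^\infty h(\beta y)f_{\alpha,\beta}(y)\,dy},\tag{1}$$

provided that the denominator is positive and finite.

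Favaro, Nipoti and Teh [6] considered the Laguerre-type tilts $h=(-1)^nL_n^{(\gamma-n)}$, with $n\in\mathbb N_0$ and $\gamma\le0$. Their generator rests on the identity

$$S_{\alpha,\beta,h}\stackrel{d}{=}S_{\alpha,\beta}+R,\qquad R\ge0\text{ independent of }S_{\alpha,\beta},\tag{2}$$

in which $R$ has a compound gamma distribution. For a single value of $\beta$, an identity of this kind is easy to arrange, since every choice of $R$ produces some $h$. The Laguerre-type polynomials do more, because one function serves for all $\beta$. We ask which other functions do so.

Identities of the form (2) have mostly been studied by fixing the tilt and looking for the distribution. Steutel [16] showed that, for nonnegative random variables with positive finite mean, the tilt $h(x)=x$ adds an independent term exactly when the distribution is infinitely divisible. See Arratia et al. [1] for a survey. Pakes et al. [11] formulated the equation for general weights and discussed some extensions to length-biasing of general order. For polynomials with nonnegative coefficients, the added term is a sum of finitely many extra jumps, as in the posterior calculations of James et al. [8]. This mechanism covers the Laguerre-type tilts, and it makes no use of stability.

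More is known for the gamma distribution. Its tilt by $e^{-c/x}$ is a generalized inverse Gaussian distribution, which has the original gamma distribution as a factor; see Barndorff-Nielsen and Halgreen [2] and Letac and Seshadri [10]. In general, $h$ adds an independent term to a gamma variable of shape $t$ if and only if $h(x)$ is a mixture of the functions $(1-y/x)_+^{t-1}$. These mixtures are the multiply monotone functions of Williamson [18] in the variable $1/x$. This description depends on the explicit form of the gamma density.

In this paper we answer the question for every $\alpha\in(0,1)$. Assuming that (1) is defined, we prove that (2) holds for all $\beta>0$ if and only if, almost everywhere,

$$h(x)=\int_{[0,\infty)}\exp\{-c\,x^{-1/(1-\alpha)}\}\,m(dc)\tag{3}$$

for a positive measure $m$. Outside this class, (2) fails for all large $\beta$, so that no generator which adds an independent variable to $S_{\alpha,\beta}$ can be exact. The class grows strictly with $\alpha$. For instance, it contains $\exp\{-x^{-r}\}$ and $x^r/(1+x^r)$, with $r>0$, exactly when $r\le1/(1-\alpha)$. It contains some polynomials with negative coefficients, and it never contains $1-e^{-x}$. The proof also shows that the gamma identity above extends to all generalized gamma convolutions.

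Section 2 contains the characterization, which we prove for all proper tempered stable subordinators, and the result on generalized gamma convolutions. Section 3 deals with the summand $R$. There we give an exact generator for $R$ when $h$ is a polynomial of the form (3). We also show that, among the tilts (3), only power series with nonnegative coefficients can be explained by extra jumps.

## 2. Main result

We first recall some facts from Schilling et al. [14, Chapters 1, 3, 6 and 7]. A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. A nonnegative function $f$ is a Bernstein function if $f'$ is completely monotone or, equivalently, if $e^{-cf}$ is completely monotone for every $c>0$. It is a complete Bernstein function if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane. Complete Bernstein functions are Bernstein functions, and they include $\lambda^a$ for $0<a\le1$. All three classes are convex cones, closed under finite pointwise limits and finite-valued mixtures. The first is closed under products, and the other two are closed under composition.

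Let $X$ be a positive random variable and let $h\ge0$ be Borel. We call $h$ *additive for* $X$ if $0<\mathbb E[h(X)]<\infty$ and the distribution $h(x)\mathbb P[X\in dx]/\mathbb E[h(X)]$ is that of $X+R$, with $R\ge0$ independent of $X$. For $\lambda>0$, put

$$\mathbb E_\lambda[F(X)]=\frac{\mathbb E[F(X)e^{-\lambda X}]}{\mathbb E[e^{-\lambda X}]}.$$

The Laplace transform of the tilted distribution, divided by that of $X$, equals $\mathbb E_\lambda[h(X)]/\mathbb E[h(X)]$. Hence, if $0<\mathbb E[h(X)]<\infty$,

$$h\text{ is additive for }X\iff\lambda\mapsto\mathbb E_\lambda[h(X)]\text{ is completely monotone.}\tag{4}$$

From now on $\alpha\in[0,1)$ and $q=1/(1-\alpha)$. We denote by $\mathcal H_\alpha$ the set of nonzero functions $h$ on $(0,\infty)$ such that $s\mapsto h(s^{\alpha-1})$ is completely monotone. These are the finite-valued functions (3) with $m\ne0$.

A subordinator $(X_t)_{t\ge0}$, always without killing, has Laplace exponent $\psi$ if $\mathbb E[e^{-\lambda X_t}]=e^{-t\psi(\lambda)}$. We call it *tempered α-stable* if it has no drift and its Lévy density is $k(x)/x$, where

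$$k(x)=\frac{x^{-\alpha}}{\Gamma(1-\alpha)}\int_{[0,\infty)}e^{-rx}Q(dr)$$

for a finite measure $Q\neq0$. Equivalently,

$$\psi'(\lambda)=\int_{[0,\infty)}(\lambda+r)^{\alpha-1}Q(dr).\tag{5}$$

For $\alpha>0$ these are the proper tempered stable subordinators of Rosiński [12]. For $\alpha=0$ they include the gamma process. Each $X_t$, $t>0$, has a density, because the Lévy measure is infinite and absolutely continuous [13, Theorem 27.7]. The choice $Q=\alpha\delta_1$ gives $\psi(\lambda)=(1+\lambda)^\alpha-1$, and then

$$\beta S_{\alpha,\beta}\stackrel{d}{=}X_t\quad\text{with }t=\beta^\alpha.\tag{6}$$

Thus (2) says that $h$ is additive for $X_{\beta^\alpha}$.

**Theorem 1.** *Let $\alpha\in[0,1)$, let $(X_t)$ be a tempered α-stable subordinator, and let $h\ge0$ be a Borel function on $(0,\infty)$.*

*(a) If $h$ agrees almost everywhere with a member of $\mathcal H_\alpha$, then $h$ is additive for $X_t$ for every $t>0$ such that $\mathbb E[h(X_t)]<\infty$.*

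*(b) If $h$ is additive for $X_t$ for an unbounded set of values of $t$, then $h$ agrees almost everywhere with a member of $\mathcal H_\alpha$.*

*In particular, let $\alpha\in(0,1)$ and suppose that (1) is defined for every $\beta>0$. Then (2) holds for every $\beta$ if $h$ agrees almost everywhere with a member of $\mathcal H_\alpha$. Otherwise it fails for all sufficiently large $\beta$.*

The smallest class, $\mathcal H_0$, is additive for many more distributions. Recall from Bondesson [4] that $X_1$ is a generalized gamma convolution if $\psi'(\lambda)=d+\int_{(0,\infty)}(\lambda+r)^{-1}U(dr)$, for some $d\ge0$ and some positive measure $U$.

**Theorem 2.** *Let $(X_t)$ be a strictly increasing subordinator with Laplace exponent $\psi$. The following are equivalent:*

*(i) $1/\psi'$ is a Bernstein function;*

*(ii) every $h\in\mathcal H_0$ is additive for $X_t$ for every $t>0$ such that $\mathbb E[h(X_t)]<\infty$;*

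*(iii) $e^{-c/x}$ is additive for $X_t$ for all $c,t>0$.*

*These conditions hold whenever $X_1$ is a generalized gamma convolution.*

Hence every positive generalized gamma convolution is a convolution factor of its tilt by $e^{-c/x}$. It is also a factor of its size-biased version of any real order $\nu>0$ for which the moment is finite. Infinite divisibility does not suffice for (iii). For a Poisson process with unit drift, $1/\psi'(\lambda)=1/(1+e^{-\lambda})$. This is not a Bernstein function, since it is not affine and its second derivative vanishes at the origin.

Both theorems rest on two lemmas. The first uses the flow of a nondecreasing continuous-state branching process, for which we refer to Silverstein [15].

**Lemma 1.** *Let $X$ be infinitely divisible with Laplace exponent $\psi\not\equiv0$. Assume either that $(\psi')^{-q}$ is a complete Bernstein function, or that $q=1$ and $1/\psi'$ is a Bernstein function. Then, for every $y>0$, the function $\lambda\mapsto\mathbb E_\lambda[(X+y)^{-q}]$ is a Bernstein function.*

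*Proof.* Put $B=1/\psi'$. It is a Bernstein function in both cases, and a complete Bernstein function in the first, because $B=(B^q)^{1/q}$. In particular $B$ is nondecreasing and concave, so it grows at most linearly and $\psi(\infty)=\infty$. For $v>0$ we may therefore define

$$u_v(\lambda)=\psi^{-1}(\psi(\lambda)+v),\qquad b_v(\lambda)=u_v(\lambda)-\lambda.$$

We claim that $b_v^q$ is a Bernstein function.

The function $v\mapsto u_v(\lambda)$ solves $\partial_vu=B(u)$ with $u_0=\lambda$, and $B$ is Lipschitz on $[\lambda,\infty)$. By the convergence of the Euler scheme, $u_v$ is the pointwise limit, as $n\to\infty$, of the $n$-fold iterate of $x\mapsto x+(v/n)B(x)$. So $u_v$ is a Bernstein function, and it is a complete Bernstein function in the first case. Moreover,

$$b_v(\lambda)=\int_0^vB(u_s(\lambda))\,ds.\tag{7}$$

In the second case this proves the claim.

In the first case, each $(B\circ u_s)^q=B^q\circ u_s$ is a complete Bernstein function. Now a positive function $f$ has a complete Bernstein $q$-th power if and only if it extends analytically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into the sector $\{z\ne0:0\le\arg z<\pi/q\}$. Since $q\ge1$, this sector is closed under addition. Hence the $q$-th power of every Riemann sum for (7) is a complete Bernstein function, and so is the limit $b_v^q$. The claim follows.

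Next, we have

$$\mathbb E_\lambda[e^{-uX}]=e^{-\{\psi(\lambda+u)-\psi(\lambda)\}}=\int_0^\infty e^{-v}\,\mathbb 1\{u\le b_v(\lambda)\}\,dv.$$

The gamma integral, Tonelli's theorem and the substitution $z=u^q$ give

$$\begin{aligned}\mathbb E_\lambda[(X+y)^{-q}]&=\frac1{\Gamma(q)}\int_0^\infty u^{q-1}e^{-yu}\,\mathbb E_\lambda[e^{-uX}]\,du\\&=\frac1{\Gamma(q+1)}\int_0^\infty e^{-v}\,\Phi_y\big(b_v(\lambda)^q\big)\,dv,\end{aligned}\tag{8}$$

where $\Phi_y(w)=\int_0^w\exp\{-yz^{1/q}\}\,dz$. The integrand defining $\Phi_y$ is completely monotone because $q\ge1$, so $\Phi_y$ is a bounded Bernstein function. Therefore (8) is a mixture of Bernstein functions of $\lambda$. □

The second lemma passes from $x^{-q}$ to its exponentials. Its proof adapts the usual uniformization of a Markov jump process.

**Lemma 2.** *Let $X$ be a positive random variable such that $\lambda\mapsto\mathbb E_\lambda[(X+y)^{-q}]$ is a Bernstein function for every $y>0$. Then every $h\in\mathcal H_\alpha$ with $\mathbb E[h(X)]<\infty$ is additive for $X$.*

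*Proof.* Fix $\varepsilon>0$. Let $\mathcal A$ be the set of bounded Borel functions $F:[\varepsilon,\infty)\to[0,\infty)$ such that $\lambda\mapsto\mathbb E_\lambda[F(X+y)]$ is completely monotone for every $y\ge\varepsilon$. This is a convex cone which contains the nonnegative constants and is closed under uniform limits.

It is also closed under products. Indeed, let $F,G\in\mathcal A$ and $y\ge\varepsilon$, and write $\mathbb E_\lambda[F(X+y)]=\int e^{-\lambda r}\mu_y(dr)$, with $\mu_y$ a finite measure on $[0,\infty)$. By the uniqueness of Laplace transforms, the measure $F(x+y)\mathbb P[X\in dx]$ is the convolution of $\mu_y$ with the distribution of $X$. Integrating $e^{-\lambda x}G(x+y)$ against this measure gives

$$\mathbb E_\lambda[(FG)(X+y)]=\int_{[0,\infty)}e^{-\lambda r}\,\mathbb E_\lambda[G(X+y+r)]\,\mu_y(dr).\tag{9}$$

The right-hand side is a mixture of completely monotone functions, so $FG\in\mathcal A$.

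Now take $F(x)=\varepsilon^{-q}-x^{-q}$. For $y\ge\varepsilon$, the function $\mathbb E_\lambda[F(X+y)]$ is nonnegative and equals a constant minus a Bernstein function. It is therefore completely monotone, and $F\in\mathcal A$. Consequently, for every $c\ge0$,

$$\exp\{-cx^{-q}\}=\exp\{-c\varepsilon^{-q}\}\sum_{j=0}^\infty\frac{c^j}{j!}F(x)^j\tag{10}$$

belongs to $\mathcal A$. Taking $y=\varepsilon$ and letting $\varepsilon\downarrow0$, we find that $\mathbb E_\lambda[\exp\{-cX^{-q}\}]$ is completely monotone in $\lambda$. It remains to integrate with respect to the measure $m$ in (3) and to apply (4). □

*Proof of Theorem 1.* (a) Let $\operatorname{Im}z>0$. For every $r\ge0$, the number $(z+r)^{\alpha-1}$ lies in the open convex sector $\{-\pi/q<\arg w<0\}$. By (5), so does $\psi'(z)$. Hence $(t\psi')^{-q}$ is a complete Bernstein function, and Lemmas 1 and 2 apply to $X_t$.

(b) Throughout, $t$ ranges over the given unbounded set. For each such $t$ there is a finite measure $\mu_t$ on $[0,\infty)$ such that $h(x)\mathbb P[X_t\in dx]$ is the convolution of $\mu_t$ with the distribution of $X_t$.

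We first show that $h$ may be taken to be continuous. Since $k\ge k(1)>0$ on $(0,1]$,

$$|\mathbb E[e^{iuX_t}]|\le\exp\Big\{-tk(1)\int_0^{|u|}\frac{1-\cos x}{x}\,dx\Big\}=O(|u|^{-tk(1)}).$$

For large $t$, the density $p_t$ of $X_t$ is therefore bounded and continuous on $\mathbb R$. Differentiating its Laplace transform gives $xp_t(x)=t\int_0^xp_t(x-y)k(y)\,dy$. We have $k>0$, and $\mathbb P[X_t<x]>0$ for all $x>0$ because there is no drift. Hence $p_t>0$ on $(0,\infty)$. So $h$ agrees almost everywhere with the continuous function $(p_t*\mu_t)/p_t$, and we replace $h$ by this version.

By (5), $\psi'(\lambda)\sim Q([0,\infty))\lambda^{\alpha-1}$ as $\lambda\to\infty$. For large $t$, define $\lambda_t$ by $t\psi'(\lambda_t)=1$, so that $\lambda_t\to\infty$. Fix $s>0$, put $x_s=s^{\alpha-1}$, and let $Z_t$ have the distribution of $X_t$ under $\mathbb E_{s\lambda_t}$. For $u>0$,

$$tu\,\psi'(s\lambda_t+u)\le-\log\mathbb E[e^{-uZ_t}]\le tu\,\psi'(s\lambda_t).$$

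Both bounds tend to $ux_s$, so $Z_t\to x_s$ in probability.

Let $I\subset(0,\infty)$ be a compact interval with $x_s$ in its interior. By the definition of $\mu_t$,

$$\mathbb E[h(Z_t);Z_t\in I]=\int_{[0,\infty)}e^{-s\lambda_ty}\,\mathbb P[Z_t+y\in I]\,\mu_t(dy).\tag{11}$$

Since $h$ is continuous, the left-hand side tends to $h(x_s)$. For $M\ge1$, consider the completely monotone function

$$g_{t,M}(s)=\int_{[0,M]}e^{-s\lambda_ty}\mu_t(dy).$$

With $I=[x_s/2,\,2x_s+M]$, the right-hand side of (11) is at least $\mathbb P[x_s/2\le Z_t\le2x_s]\,g_{t,M}(s)$. Therefore

$$\limsup_{t\to\infty}g_{t,M}(s)\le h(x_s)\qquad\text{for all }s>0,\ M\ge1.\tag{12}$$

With $I=[x_s/2,\,2x_s]$ and $M\ge\max\{1,2x_s\}$, the right-hand side of (11) is at most $g_{t,M}(s)$. For such $M$ we obtain $g_{t,M}(s)\to h(x_s)$. Finally, by (12) at the point $s/2$,

$$0\le g_{t,M}(s)-g_{t,1}(s)\le e^{-s\lambda_t/2}\,g_{t,M}(s/2)\longrightarrow0.$$

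Thus $g_{t,1}(s)\to h(s^{\alpha-1})$ for every $s>0$, and the limit is completely monotone. It is not identically zero, because $\mathbb E[h(X_t)]>0$. This proves (b), and the last assertion follows from (6). □

*Proof of Theorem 2.* Lemmas 1 and 2 with $q=1$ show that (i) implies (ii), and (ii) contains (iii). Assume (iii), and fix $\lambda>0$. As $t\to\infty$,

$$\mathbb E_\lambda[e^{-uX_t/t}]=e^{-t\{\psi(\lambda+u/t)-\psi(\lambda)\}}\longrightarrow e^{-u\psi'(\lambda)},$$

so $X_t/t\to\psi'(\lambda)>0$ in probability under $\mathbb E_\lambda$. Hence $\mathbb E_\lambda[e^{-ct/X_t}]\to e^{-c/\psi'(\lambda)}$ for every $c>0$. By (4) the limit is completely monotone in $\lambda$, which gives (i).

For a generalized gamma convolution, $\psi'$ is either a positive constant or maps the upper half-plane into the lower one. In both cases $1/\psi'$ is a complete Bernstein function. □

## 3. The summand $R$

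In this section $\alpha\in(0,1)$ and $(X_t)$ is the subordinator in (6). We begin with the examples announced in the Introduction.

The class $\mathcal H_\alpha$ is closed under sums, products and changes of scale, and its members are positive, continuous and nondecreasing. It increases with $\alpha$, and it contains $x^\nu$ for every $\nu\ge0$. For $c,r>0$, the tilts $\exp\{-cx^{-r}\}$ and $x^r/(c+x^r)$ correspond to

$$h(s^{\alpha-1})=\exp\{-cs^{r/q}\}\qquad\text{and}\qquad h(s^{\alpha-1})=\frac1{1+cs^{r/q}}.$$

Both functions are completely monotone if $r\le q$. If $r>q$, they are strictly decreasing and their derivatives vanish at the origin, so they are not convex. The same argument excludes $h(x)=1-e^{-x}$ for every $\alpha$.

The proof of Lemma 2 also describes $R$ for the extreme tilts $\exp\{-cx^{-q}\}$. For $y\ge\varepsilon$, let $K(y,\cdot)$ be the subprobability measure with Laplace transform $1-\varepsilon^q\,\mathbb E_\lambda[(X_t+y)^{-q}]$. Consider a chain started at $\varepsilon$ that moves from $y$ to $y+r$, with $r$ drawn from $K(y,\cdot)$, and is killed with the remaining probability. Run it for a Poisson number of steps with mean $c\varepsilon^{-q}$. By (9) and (10), its displacement on the event of survival has Laplace transform $\mathbb E_\lambda[\exp\{-c(X_t+\varepsilon)^{-q}\}]$. Conditionally on survival, the displacement therefore converges in distribution to $\beta R$ as $\varepsilon\downarrow0$. This is only a limit, and we do not claim a finite-time generator of $R$ for a general member of $\mathcal H_\alpha$. For polynomials one is available.

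### 3.1. Exact random variates for polynomial tilts

Let $\mathscr C(i,j)$ denote the generalized factorial coefficient $\mathscr C(i,j;\alpha,0)$ of [6]. For $i\ge1$, it vanishes unless $1\le j\le i$, and it is determined by $\mathscr C(1,1)=\alpha$ and

$$\mathscr C(i+1,j)=(i-\alpha j)\,\mathscr C(i,j)+\alpha\,\mathscr C(i,j-1).$$

**Corollary 1.** *Let $h(x)=\sum_{i=0}^na_ix^i$ be a nonzero polynomial which is nonnegative on $(0,\infty)$. Then (2) holds for every $\beta>0$ if and only if*

$$\sum_{i=1}^n\frac{a_i\,z^i}{\Gamma((1-\alpha)i)}\ge0\qquad\text{for all }z>0.\tag{13}$$

*In that case the distribution of $\beta R$ is proportional to*

$$a_0\,\delta_0(dy)+\sum_{i=1}^n\sum_{j=1}^ia_i\,\beta^{\alpha j}\,\mathscr C(i,j)\,\frac{y^{i-\alpha j-1}e^{-y}}{\Gamma(i-\alpha j)}\,dy.\tag{14}$$

*Proof.* We have $a_0\ge0$ and

$$h(s^{\alpha-1})=a_0+\int_0^\infty e^{-sc}\sum_{i=1}^n\frac{a_i\,c^{(1-\alpha)i-1}}{\Gamma((1-\alpha)i)}\,dc.$$

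So (13) is equivalent to $h\in\mathcal H_\alpha$, and Theorem 1 gives the first assertion. By induction on $i\ge1$,

$$\mathbb E_\lambda[X_t^i]=e^{t(1+\lambda)^\alpha}\Big(-\frac{d}{d\lambda}\Big)^ie^{-t(1+\lambda)^\alpha}=\sum_{j=1}^i\mathscr C(i,j)\,t^j(1+\lambda)^{\alpha j-i}.$$

With $t=\beta^\alpha$, it follows that $\mathbb E_\lambda[h(X_t)]$ is the Laplace transform of (14). □

The Laguerre-type polynomials have nonnegative coefficients, so they satisfy (13), and (14) is then the compound gamma distribution found in [6]. In general (14) is a signed combination of gamma distributions, whose nonnegativity is a consequence of Theorem 1. For example, $h(x)=x(1-2\theta x+x^2)$ is nonnegative for $\theta\le1$, whereas (13) holds if and only if

$$\theta\le\frac{\Gamma(2-2\alpha)}{\sqrt{\Gamma(1-\alpha)\,\Gamma(3-3\alpha)}}.$$

For $\alpha=1/2$ the threshold is $\sqrt{2/\pi}$.

Under (13), $R$ can be generated exactly by the rejection method of Bignami and de Matteis [3]. Let $h_+$ be obtained from $h$ by deleting the terms with negative coefficients. Draw a proposal from the gamma mixture (14) associated with $h_+$. Accept it with probability equal to the density of (14) with respect to the corresponding unnormalized measure for $h_+$.

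The expected number of proposals is $\mathbb E[h_+(X_t)]/\mathbb E[h(X_t)]$. For fixed $\alpha$ and $h$, it is bounded in $\beta$. Indeed, the numerator and the denominator are polynomials in $t$ that are positive on $(0,\infty)$ and have the same leading term. As $t\downarrow0$ they both tend to $a_0$. If $a_0=0$, they are both asymptotic to positive multiples of $t$, the multiple for the denominator being $\int_0^\infty h(x)k(x)x^{-1}dx$.

### 3.2. Tilts that add jumps

The variable $X_t$ is the sum $\Sigma(N)$ of the points of a Poisson process $N$ on $(0,\infty)$ with intensity $\rho(dx)=t\,k(x)x^{-1}dx$. Let $N^h$ be a point process whose distribution has density $h(\Sigma(N))/\mathbb E[h(X_t)]$ with respect to that of $N$. Then $\Sigma(N^h)$ is distributed as $\beta S_{\alpha,\beta,h}$. The next result determines when (2) comes from an identity between the point processes. Its "if" part is the known mechanism recalled in the Introduction.

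**Proposition 1.** *Fix $t>0$, and let $h\in\mathcal H_\alpha$ satisfy $\mathbb E[h(X_t)]<\infty$. There is a point process $\Xi$, independent of $N$, such that $N^h\stackrel{d}{=}N+\Xi$ if and only if $h$ is the sum of a power series with nonnegative coefficients.*

*Proof.* By the multivariate Mecke formula [9, Theorem 4.4], for every measurable $F\ge0$,

$$\mathbb E[\Sigma(N)^nF(N)]=\sum_{\{B_1,\dots,B_j\}}\int\mathbb E[F(N+\delta_{x_1}+\dots+\delta_{x_j})]\prod_{l=1}^jx_l^{|B_l|}\rho(dx_l),$$

where the sum runs over the partitions of $\{1,\dots,n\}$. This gives $\Xi$ for $h(x)=x^n$, and the "if" part follows by mixing over $n$.

Conversely, suppose that $\Xi$ exists. Set $h(0)=h(0+)$ and fix $\varepsilon>0$. Let $\rho_\varepsilon$ be the restriction of $\rho$ to $(\varepsilon,\infty)$, and let $\Sigma_\varepsilon$ be the sum of the points of $N$ in $(0,\varepsilon]$. Put $h_\varepsilon(x)=\mathbb E[h(x+\Sigma_\varepsilon)]$. Since $h$ is nondecreasing, $h_\varepsilon(x)\,\mathbb P[\Sigma(N)-\Sigma_\varepsilon\ge x]\le\mathbb E[h(X_t)]$, so $h_\varepsilon$ is finite. By dominated convergence, it is continuous and tends pointwise to $h$ as $\varepsilon\downarrow0$.

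Let $\varphi:(\varepsilon,\infty)\to[0,1]$ be Borel, and write $\Delta_xf=f(\cdot+x)-f$. Dividing the generating functional of $N^h$ on $(\varepsilon,\infty)$ by that of $N$ gives

$$\begin{aligned}\mathbb E[h(X_t)]\;\mathbb E\Big[\prod_{x\in\Xi,\,x>\varepsilon}\varphi(x)\Big]&=e^{-\int\varphi\,d\rho_\varepsilon}\sum_{j\ge0}\frac1{j!}\int h_\varepsilon(x_1+\dots+x_j)\prod_{l=1}^j\varphi(x_l)\rho_\varepsilon(dx_l)\\&=\sum_{j\ge0}\frac1{j!}\int\Delta_{x_1}\cdots\Delta_{x_j}h_\varepsilon(0)\prod_{l=1}^j\varphi(x_l)\rho_\varepsilon(dx_l).\end{aligned}$$

The second line is the product of two absolutely convergent series. Compare the terms of degree $j$ in $\varphi$ and polarize. This shows that $\Delta_{x_1}\cdots\Delta_{x_j}h_\varepsilon(0)$ is a positive multiple of the density, with respect to $\rho_\varepsilon^{\otimes j}$, of the $j$-th Janossy measure of $\Xi$ on $(\varepsilon,\infty)$. By continuity it is nonnegative for all $x_1,\dots,x_j>\varepsilon$.

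Letting $\varepsilon\downarrow0$, we obtain $\Delta_{x_1}\cdots\Delta_{x_j}h(0)\ge0$ for all $j\geq0$ and all positive $x_1,\dots,x_j$. Hence, for all $x\ge0$ and $\delta>0$,

$$\Delta_\delta^jh(x)=\Delta_\delta^jh(0)+\Delta_x\Delta_\delta^jh(0)\ge0.$$

By Bernstein's theorem on absolutely monotone functions [17, Chapter IV], a continuous function on $[0,\infty)$ with this property is the sum of a power series with nonnegative coefficients. □

For the bounded nonconstant members of $\mathcal H_\alpha$, and for the polynomials in Corollary 1 that have a negative coefficient, the identity (2) therefore holds for the total mass although it has no counterpart for the jumps.
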